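\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Exact Constant-Modulus Radar Waveform Design\\ on Nearly Linearly Many Delay-Doppler Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
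Radar waveform design asks for a pulse of constant modulus whose ambiguity function (AF) meets a specification. Recovery guarantees assume that a suitable pulse exists, and shaping algorithms come with no proof that they reach their target. This letter proves that a large class of specifications can be met exactly. For the periodic AF of length $N$ with unit peak, take any symmetric set of at most $\kappa N/\log N$ cells of nonzero delay, and any even nonnegative profile on it with sum at most $\kappa/\log N$, where $\kappa$ is an absolute constant. Then a constant-modulus pulse attains the profile, and all its other sidelobes are $O(\log N/N)$. The bound on the sum is optimal up to a constant, and the number of cells up to a factor of order $\log N$. The proof rounds a semidefinite relaxation to rank one without error, in randomized polynomial time in real arithmetic. Versions are given for sets of waveforms and, under a resolution condition on the cells, for aperiodic codes and flat-spectrum band-limited pulses.
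\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{oodward's} ambiguity function (AF)~\cite{woodward} records how a matched filter responds to an echo displaced in delay and Doppler. For a pulse $x\in\C^N$ of unit energy it is
\begin{equation}
A[\tau,f]=\Big|\sum_{n=0}^{N-1}x[n]\,\overline{x[n-\tau]}\,e^{-2\pi inf/N}\Big|^2,
\label{eq:af}
\end{equation}
where the \emph{cell} $z=(\tau,f)$ ranges over $\Z_N^2$. The AF is even, $A[0,0]=1$, and the remaining values, the sidelobes, average $1/(N+1)$. Saturated amplifiers call for \emph{constant modulus}, $|x[n]|=N^{-1/2}$, which forces $A[0,f]=0$ for $f\ne0$. Under this constraint a designer has two goals. The first is to impose given values, often zero, on a set $\Omega$ of cells where interference is expected. The second is a thumbtack shape, in which no other sidelobe rises far above the average.

The synthesis problem goes back to Wilcox~\cite{wilcox} and Sussman~\cite{sussman}, and Price and Hofstetter~\cite{price} limited the size of a convex region free of sidelobes. Explicit constructions typically serve one of the two goals. Algebraic codes of prime length are thumbtacks~\cite{alltop,bbw}, but their sidelobes cannot be prescribed. Chirps and lattice waveforms~\cite{mehrotra} null many cells, at the price of $N-1$ sidelobes as high as the peak, and the zero-ambiguity-zone sequences of~\cite{ye} are built for rectangles. Iterative methods accept any $\Omega$~\cite{stoica,aubry}, but do not certify in advance that the target can be reached. Prescribed holes for continuous-time signals are studied in~\cite{holes}.

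Phase retrieval offers another route~\cite{pinilla22,wavemax}. Pinilla~\cite{wavex} lifts~\eqref{eq:af} to positive semidefinite (PSD) matrices and gives a certificate under which an anchored convex program returns the pulse behind the data. For design, it remains to decide whether there is such a pulse. Standard tools for semidefinite relaxations do not settle this. Randomization~\cite{luo} meets equalities only approximately, and rank reduction~\cite{barvinok,pataki} stops at rank of order $\sqrt{N+|\Omega|}$. The closest result is the solvability criterion of Barvinok and Rudelson~\cite{br}. Applied to~\eqref{eq:af}, it covers $O(\sqrt N)$ cells. It gives no algorithm, does not control the other sidelobes, and fails once the $N$ modulus constraints are added.

This letter meets both goals on sets of arbitrary shape and size of order $N/\log N$. Its contributions are: (i) an exact rounding theorem for lightly loaded quadratic equations in unimodular variables, when the relaxation has a solution near the identity; (ii) a design theorem for profiles of small total energy, with converse bounds; (iii) a polynomial-time algorithm whose anchor is a random code; and (iv) extensions to other pulse models. The layout of anchor, convex steps and polish is taken from~\cite{wavex}. Random walks steered by semidefinite programs are due to Bansal~\cite{bansal}; see also~\cite{sticky}. The main new estimate shows that phase changes alone retain enough second-order control over the whole system of equations.

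\emph{Notation:} $\Hb^N$ is the real space of Hermitian matrices with $\langle U,V\rangle=\tr(U^HV)$, and $\T^N$ is the set of vectors with unimodular entries. The Frobenius, nuclear and spectral norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_2$. For a matrix, $|X|=(X^HX)^{1/2}$ and $X^+$ is the pseudoinverse. The operations $\re$, $\im$, $\sgn$, $\odot$ and conjugation act entrywise. The vectors $g,g'$ are independent standard complex Gaussians, $\E gg^H=I$, and $\lesssim$ hides an absolute constant.

\section{Problem Formulation}

Write $x=c/\sqrt N$ with $c\in\T^N$. Let $B_{\tau,f}$ have the entries $e^{-2\pi inf/N}$ at the positions $(n-\tau,n)$ and zeros elsewhere, so that
\begin{equation}
A[z]=|c^HB_zc|^2/N^2 .
\label{eq:lift}
\end{equation}
The $B_z$ are unitary and mutually orthogonal, $B_{-z}$ is a unimodular multiple of $B_z^H$, and $B_z$ has zero diagonal if its delay is nonzero.

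More generally, let $\cV\subset\Hb^N$ be a space of matrices with zero diagonal, with orthonormal basis $V_1,\dots,V_m$, $m\ge1$. The task is to solve
\begin{equation}
c^HV_lc=\beta_l,\quad l=1,\dots,m,\qquad c\in\T^N .
\label{eq:sys}
\end{equation}
Put $J(v)=[V_1v,\dots,V_mv]\in\C^{N\times m}$. We say that $\cV$ has \emph{load} at most $\delta$ if, for all $v\in\C^N$ and all $n$,
\begin{equation}
\|J(v)\|_F^2\le\delta\|v\|_2^2,\qquad
\sum_l|(V_lv)[n]|^2\le\delta\|v\|_\infty^2 .
\label{eq:load}
\end{equation}
Neither condition depends on the basis. The first says $\sum_lV_l^2\preceq\delta I$, which bounds the quantity used in~\cite{br} and implies $m\le\delta N$. Informally, the load is the number of equations per entry of $c$.

\subsection{Convex Program and Design Guarantees}

Replacing $cc^H$ by a PSD matrix, and favoring the one nearest the identity, gives
\begin{equation}
\begin{aligned}
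&\underset{W\succeq0}{\text{minimize}}&&\|W-I\|_2\\
&\text{subject to}&&\langle V_l,W\rangle=\beta_l,\quad W[n,n]=1\quad\text{for all }l,n.
\end{aligned}
\tag{P}\label{eq:P}
\end{equation}
Operation counts below refer to real arithmetic with exact elementary functions, eigendecompositions and Gaussian sampling.

\begin{theorem}\label{thm:round}
There are absolute constants $\kappa_0,K_0>0$ with the following property. Let $\cV$ have load at most $\kappa_0/\log N$, and let $W$ be feasible for~\eqref{eq:P} with $\|W-I\|_2\le\kappa_0$. Let $\{E_j\}\subset\Hb^N$ be at most $N^3$ matrices with zero diagonal, $\|E_j\|_2\le1$ and at most $r$ nonzero rows each, where $r\ge\log N$. Then~\eqref{eq:sys} has a solution $c$ with
\begin{equation}
|c^HE_jc-\langle E_j,W\rangle|\le K_0\sqrt{r\log N}\quad\text{for all }j.
\label{eq:tests}
\end{equation}
With probability at least $0.6$, Algorithm~\ref{alg} returns a point of $\T^N$ within distance $2^{-q}$ of such a solution, using a number of operations polynomial in $N$ and $q$.
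\end{theorem}

The proof occupies Section~\ref{sec:alg}. The main consequence is the following.

\begin{theorem}\label{thm:af}
There are absolute constants $\kappa,K>0$ with the following property. Let $\Omega=-\Omega\subset\Z_N^2$ be a nonempty set of cells of nonzero delay, and let $a:\Omega\to[0,\infty)$ be even. If
\begin{equation}
|\Omega|\le\frac{\kappa N}{\log N}\quad\text{and}\quad\sum_{z\in\Omega}a[z]\le\frac{\kappa}{\log N},
\label{eq:budget}
\end{equation}
then there is a constant-modulus pulse with $A=a$ on $\Omega$ and $A\le K\log N/N$ outside $\Omega\cup\{0\}$. With probability at least $1/2$, such a pulse is computed to accuracy $2^{-q}$ in a number of operations polynomial in $N$ and $q$.
\end{theorem}

\begin{IEEEproof}
The complex span of $\{B_z\}_{z\in\Omega}$ is closed under adjoints. Let $\cV$ be its Hermitian part. Both $\{V_l\}$ and $\{B_z/\sqrt N\}$ are orthonormal bases of that span, so $J(v)$ is $N^{-1/2}[B_zv]_{z\in\Omega}$ times a unitary matrix. Hence the load is at most $|\Omega|/N$.

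For each pair $o=\{z,-z\}$ put $Z_o=\sqrt{a[z]}\,(B_z+B_z^H)$. If $z=-z$, use instead $\sqrt{a[z]}$ times a Hermitian unimodular multiple of $B_z$. Let $W=I+\sum_o\pm Z_o$ with independent random signs. By orthogonality, $|\tr(B_zW)|$ equals $N\sqrt{a[z]}$ on $\Omega$ and vanishes outside $\Omega\cup\{0\}$. Since $\sum_oZ_o^2\preceq2\sum_za[z]\,I$, the matrix series bound (F1) of Section~\ref{sec:alg} gives $\E\|W-I\|_2\lesssim\sqrt\kappa$. For small $\kappa$, therefore, $\|W-I\|_2\le\min(\kappa_0,1)$ with probability at least $0.9$.

Apply Theorem~\ref{thm:round} with $\beta_l=\langle V_l,W\rangle$ and $r=N$, taking as $E_j$ the matrices $(B_z+B_z^H)/2$ and $(B_z-B_z^H)/2i$ for all cells of nonzero delay. By linearity $c^HB_zc=\tr(B_zW)$ on $\Omega$, and~\eqref{eq:lift} and~\eqref{eq:tests} finish the proof.
\end{IEEEproof}

In particular, on any such set the values can be chosen freely, one for each pair $\pm z$, between zero and the natural level $1/N$. Neither condition in~\eqref{eq:budget} can be relaxed much.

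\begin{proposition}\label{prop:lim}
(a) If $|\Omega|>2N$, almost no even profile on $\Omega$ is attained by a constant-modulus pulse. (b) Let $N\ge9$ and $k=\lfloor\frac12\log_3N\rfloor$. There is an even profile with sum $8/k$, on fewer than $\sqrt N$ cells of nonzero delay, that no unit-energy pulse attains.
\end{proposition}

\begin{IEEEproof}
(a) The even profiles have dimension above $N$, and the attained ones form a smooth image of $\T^N$.

(b) Take the cells $(\tau,0)$ with $1\le|\tau|<3^k/2$. Let $a=4/k^2$ at $|\tau|=1,3,\dots,3^{k-1}$ and $a=0$ at the others. Suppose that $x$ attains $a$. Put $U_j=B_{3^j,0}$ and $\omega_j=\sgn(x^HU_jx)$. The Riesz product $R=\prod_{j=0}^{k-1}\big(I-\frac12(\overline{\omega_j}U_j+\omega_jU_j^H)\big)$ has commuting PSD factors, so $R\succeq0$. Balanced ternary expansions are unique, so the terms of $R$ involving two or more $U_j$ are shifts by delays where $a=0$. Thus $x^HRx=1-k\cdot2/k<0$, a contradiction.
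\end{IEEEproof}

\section{The Rounding Algorithm}\label{sec:alg}

Algorithm~\ref{alg} starts from a random code. It moves each entry tangentially to its circle, along random directions in which no equation changes to first order. A semidefinite program chooses the covariance of each move so that the second-order changes lead to $W$. A local polish removes the remaining error.

We use four absolute constants, fixed in this order: $\gamma=1/400$, a duration $t\le0.1$, a small $\eps\le1/128$, and $\kappa_0\le\eps^2/2$. Constants hidden by $\lesssim$ depend on none of $t,\eps,\kappa_0$. Put
\[
\delta=\eps^2/\log(2N),\qquad\lambda=\eps^{-1}\sqrt{r\log(2N)} .
\]
Then~\eqref{eq:load} holds, $\sqrt\delta\le\eps$ and $m\le N$. Let $\cD$ be the convex hull of $0$ and the matrices $\pm E_j/\lambda$, and define
\[
\cC=\{C\in\cV+\cD:\ \|C\|_*\le1\}.
\]
All members of $\cC$ have zero diagonal. Three known facts are needed.

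\emph{(F1)} If $X=\sum_k\xi_kX_k$ is $d\times d$, with fixed $X_k$ and independent standard Gaussians or signs $\xi_k$, then $\E\|X\|_2\le\sqrt{2v\log(2d)}$, where $v=\max(\|\E XX^H\|_2,\|\E X^HX\|_2)$~\cite[Thm.~4.1.1]{tropp}. This extends to complex Gaussians by splitting real and imaginary parts, and to uniform phases by inserting signs.

\emph{(F2)} $\||X|-|X'|\|_F\le\sqrt2\,\|X-X'\|_F$~\cite{araki}.

\emph{(F3)} Let $\psi_C$, $C\in\cC$, be real functions of a standard Gaussian vector, with $\psi_0=0$ and with $\psi_C-\psi_{C'}$ Lipschitz with constant $\ell\|C-C'\|_F$. Then $\E\sup_C|\psi_C-\E\psi_C|\lesssim\ell w$, where $w=\E\sup_{C\in\cC}\langle C,\Gamma\rangle$ and $\Gamma$ is standard Gaussian in $\Hb^N$. This is Gaussian concentration combined with Talagrand's comparison inequality~\cite[Thm.~5.2.2, Cor.~8.6.3]{vershynin}.

Let $P_\cV$ be the orthogonal projection onto $\cV$. Splitting $C$ into $P_\cV C$ and $C-P_\cV C$ gives, for $C\in\cC$ and $S\in\Hb^N$,
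\begin{equation}
|\langle C,S\rangle|\le\|P_\cV S\|_2+\lambda^{-1}\max_j|\langle E_j-P_\cV E_j,S\rangle| .
\label{eq:split}
\end{equation}
Take $S=\Gamma$. By (F1), $\E\|P_\cV\Gamma\|_2\le\sqrt2\,\eps$. The maximum runs over at most $N^3$ Gaussians of variance at most $\|E_j\|_F^2\le r$. Hence $w\lesssim\eps$.

\subsection{Initialization}

For $y\in\C^N$ without zero entries, put $D_y=\diag(\sgn y)$ and
\[
T(y)=\im\big(D_y^HJ(y)\big),\qquad C^y=\re(D_y^HCD_y).
\]
For a tangential move $h=iD_y\theta$ with $\theta\in\R^N$,
\begin{equation}
\begin{aligned}
(y+h)^HV_l(y+h)&=y^HV_ly+2(T(y)^T\theta)[l]+\theta^TV_l^y\theta,\\
|(y+h)[n]|^2&=|y[n]|^2+\theta[n]^2 .
\end{aligned}
\label{eq:move}
\end{equation}
Call $y$ \emph{$\alpha$-regular} if the following hold for every $C\in\cC$:
\begin{description}
\item[(A1)] $\sigma_{\min}(T(y))\ge0.7-\alpha$;
\item[(A2)] $\|C^y\|_*\ge\|C\|_*/9-\alpha$;
\item[(A3)] $\|C^yT(y)\|_*\le\alpha$, and each row of $T(y)$ has norm at most $\alpha$.
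\end{description}
Condition (A2) says that tangential moves have a substantial second-order effect. Condition (A3) says that little of it is lost by forbidding the directions in the range of $T(y)$.

The \emph{anchor} $c_0$ is uniform on $\T^N$. To analyze it, write $c_0=\sgn g$. Then $\E[g|c_0]=\frac{\sqrt\pi}2c_0$ and $\E[gg^H-I|c_0]=\frac\pi4(c_0c_0^H-I)$. Moreover $gg^H-g'g'^H$ has the law of $gg'^H+g'g^H$, by a rotation of $(g,g')$. Jensen's inequality thus gives, for every seminorm $\nu$,
\begin{equation}
\tfrac\pi4\,\E\,\nu(c_0c_0^H-I)\le\E\,\nu(gg^H-I)\le\E\,\nu(gg'^H+g'g^H).
\label{eq:dec}
\end{equation}

\begin{lemma}\label{lem:gram}
Call $M_1,\dots,M_m\in\C^{d\times N}$ admissible if $\sum_jM_j^HM_j\preceq\delta I$, $\sum_jM_jM_j^H\preceq\delta I$, and $\|\sum_jv[j]M_j\|_F\le\|v\|_2$ for all $v\in\C^m$. For such a family put $M(g)=[M_1g,\dots,M_mg]$ and $G=M(g)^HM(g)$. Then $\E\|G\|_2\le2$ and $\E\|G-\E G\|_2\le6\eps$.
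\end{lemma}

\begin{IEEEproof}
We have $\E G\preceq I$. Let $b\le m$ be the supremum of $\E\|G\|_2$ over all $d$ and all admissible families. Let $\tilde M_j$ be the vertical stack of the matrices $\delta^{-1/2}M_j^HM_l$, $l=1,\dots,m$. This family is again admissible. Indeed,
\[
\sum_j\tilde M_j^H\tilde M_j=\delta^{-1}\sum_lM_l^H\Big(\sum_jM_jM_j^H\Big)M_l\preceq\delta I .
\]
For a stacked vector $(v_l)$, the second condition follows from
\[
\delta^{-1}\sum_j\Big\|\sum_lM_l^HM_jv_l\Big\|_2^2\le\sum_{j,l}\|M_jv_l\|_2^2\le\delta\sum_l\|v_l\|_2^2 .
\]
The third follows from $\sum_l\|X^HM_l\|_F^2\le\delta\|X\|_F^2$ with $X=\sum_j\overline{v[j]}M_j$.

By~\eqref{eq:dec}, $\E\|G-\E G\|_2\le2\,\E\|M(g)^HM(g')\|_2$. Given $g$, the matrix $X=M(g)^HM(g')$ is a Gaussian series with $\E XX^H\preceq\delta G$ and $\E X^HX=\delta\tilde G^T$, where $\tilde G=\tilde M(g)^H\tilde M(g)$. So (F1) gives
\[
\E\|G-\E G\|_2\le2\eps\sqrt{2\,\E(\|G\|_2+\|\tilde G\|_2)}\le4\eps\sqrt b .
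\]
Therefore $b\le1+4\eps\sqrt b$, which forces $b\le2$. Both claims follow.
\end{IEEEproof}

\begin{lemma}\label{lem:anchor}
There is an absolute constant $K_1$ such that, if $\eps$ is small enough, the following hold with probability at least $0.9$: $c_0$ is $K_1\sqrt\eps$-regular, $\|J(c_0)\|_2\le2$, and $|c_0^HCc_0|\le K_1\sqrt\eps$ for all $C\in\cC$.
\end{lemma}

\begin{IEEEproof}
We bound a fixed number of expectations, and Markov's inequality then gives the claim. Write $J=J(c_0)$ and $D=\diag(c_0)$.

\emph{A coupling.} Let $\cos^2\varphi=2/3$ with $0<\varphi<\pi/2$. Independently for each $n$, let $(u[n],v[n])$ be either $(\overline{c_0[n]}^2,\zeta)$ or $(\zeta,c_0[n]e^{\pm i\varphi})$, with equal probabilities. Here $\zeta$ is a fresh uniform phase and the sign is random. Then $u$ and $v$ are independent and uniform on $\T^N$. Given $c_0$, the means of $u[n]$, $v[n]$ and $v[n]^2$ are $\overline{c_0[n]}^2/2$, $c_0[n]/\sqrt6$ and $c_0[n]^2/6$. Row $n$ of $J(v)$ does not involve $v[n]$, because the diagonals vanish. Hence
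\begin{equation}
\begin{aligned}
\overline D^2J&=2\sqrt6\;\E[\diag(u)J(v)\,|\,c_0],\\
J^T\overline D^2J&=12\;\E[J(v)^T\diag(u)J(v)\,|\,c_0].
\end{aligned}
\label{eq:couple}
\end{equation}

\emph{Condition (A1).} We have
\[
T(c_0)^TT(c_0)=\tfrac12\re(J^HJ)-\tfrac12\re(J^T\overline D^2J).
\]
The $V_l$ are admissible, so Lemma~\ref{lem:gram} and~\eqref{eq:dec} give $\E\|J^HJ-I\|_2\lesssim\eps$. This also controls $\|J\|_2$. Given $v$, the matrix $J(v)^T\diag(u)J(v)$ is a series in $u$. Its variance parameter is at most $\delta\|J(v)\|_2^2$, since the rows of $J(v)$ have squared norm at most $\delta$. By (F1) and~\eqref{eq:couple}, $\E\|J^T\overline D^2J\|_2\lesssim\eps$. As $0.7^2<1/2$, (A1) follows.

\emph{Condition (A2).} Let $U=D^2$, whose diagonal is uniform on $\T^N$, and put $X=CU+U\overline C=2DC^{c_0}D$. To bound $\|X\|_*$ from below for all $C$ at once, consider
\[
\Theta=\begin{bmatrix}C&X\\0&\overline C\end{bmatrix},\qquad\psi_C(U)=\|\Theta\|_* .
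\]
Let $S_1,S,S_2$ be unitary polar factors of $C,X,\overline C$. For real $a_1,a_2$ with $a_1^2+a_2^2=1$, the matrix
\[
\begin{bmatrix}a_1S_1&a_2S\\-a_2S_2S^HS_1&a_1S_2\end{bmatrix}
\]
is unitary, and its inner product with $\Theta$ is $2a_1\|C\|_*+a_2\|X\|_*$. Together with the triangle inequality, this gives
\begin{equation}
\sqrt{4\|C\|_*^2+\|X\|_*^2}\le\psi_C\le2\|C\|_*+\|X\|_* .
\label{eq:tri}
\end{equation}
Since $C$ has zero diagonal, $\E\,XU^H=C$. So $\E\|X\|_*\ge\|C\|_*$, and $\E\psi_C\ge\sqrt5\,\|C\|_*$ by Jensen's inequality.

Now let $U$ range over all diagonal matrices with $\|U\|_2\le1$. The function $\psi_C$ is convex, hence differentiable almost everywhere. A unitary polar factor $O$ of $\Theta$ is a subgradient of the nuclear norm, so the gradient of $\psi_C$ is the diagonal of $CO_{12}+O_{12}\overline C$. Because $\Theta$ is triangular, the identities $|\Theta|=\Theta^HO$ and $|\Theta^H|=O\Theta^H$ give
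\[
CO_{12}=|\Theta|_{12},\qquad O_{12}\overline C=|\Theta^H|_{12}.
\]
Replacing $C$ by $C'$ changes $\Theta$ by at most $\sqrt6\,\|C-C'\|_F$ in Frobenius norm. By (F2), $\psi_C-\psi_{C'}$ is therefore $7\|C-C'\|_F$-Lipschitz. A uniform phase is a $\sqrt{2\pi}$-Lipschitz function of a real Gaussian, so (F3) gives $\E\sup_C|\psi_C-\E\psi_C|\lesssim\eps$. Finally,~\eqref{eq:tri} yields
\[
2\|C^{c_0}\|_*=\|X\|_*\ge(\sqrt5-2)\|C\|_*-|\psi_C-\E\psi_C|,
\]
and $\sqrt5-2>2/9$.

\emph{Condition (A3).} The rows of $T(c_0)$ have norm at most $\sqrt\delta$. Expanding the real and imaginary parts gives
\begin{equation}
2\|C^{c_0}T(c_0)\|_*\le\|CJ\|_*+\|\overline C\,\overline D^2J\|_* .
\label{eq:two}
\end{equation}
Fix a unitary $U$. Put $R(g)=|J(g)^H|$ and $\psi_C(g)=\langle U^H|C|U,R(g)\rangle$. The Cauchy--Schwarz inequality and $R^2\preceq\|J(g)\|_2R$ give, for $C\in\cC$,
\[
\|CUJ(g)\|_*^2\le\||C|^{1/2}UJ(g)\|_F^2\le\|J(g)\|_2\,\psi_C(g).
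\]
Since $\E R^2=\sum_lV_l^2\preceq\delta I$, we have $\E R\preceq\sqrt\delta I$ and $\E\psi_C\le\sqrt\delta$. By (F2) and~\eqref{eq:load}, (F3) applies with $\ell\lesssim\sqrt\delta$. Hence $\E\sup_C\psi_C\lesssim\sqrt\delta$, and Lemma~\ref{lem:gram} gives
\[
\E\sup_C\|CUJ(g)\|_*\lesssim\delta^{1/4}\le\sqrt\eps .
\]
The same argument works with $\overline C$ in place of $C$. By Jensen's inequality, $g$ may be replaced by a uniform point of $\T^N$. Taking $U=I$ bounds the first term of~\eqref{eq:two}. Taking $U=\diag(u)$ and using~\eqref{eq:couple} bounds the second.

\emph{The initial values.} Since $\tr C=0$, by~\eqref{eq:dec} it suffices to bound the mean of the right side of~\eqref{eq:split} for $S=gg'^H+g'g^H$. Condition on $g$. Then $P_\cV S$ is a centered Gaussian in $\cV$ with covariance at most $2\|J(g)\|_2^2I$. Its expected norm is thus $\lesssim\|J(g)\|_2\,\E\|P_\cV\Gamma\|_2\lesssim\eps\|J(g)\|_2$. Each $\langle E_j-P_\cV E_j,S\rangle$ is a centered Gaussian with standard deviation $\lesssim\|E_jg\|_2+\sqrt r\,\|J(g)\|_2$. Gaussian concentration gives $\E\max_j\|E_jg\|_2\lesssim\sqrt r+\sqrt{\log N}\lesssim\sqrt r$. Altogether, $\E\sup_C|c_0^HCc_0|\lesssim\eps$.
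\end{IEEEproof}

\subsection{Convex Steps}

Fix an anchor as in Lemma~\ref{lem:anchor}, and define $Y$ by
\begin{equation}
c_0c_0^H+tY=(1+t)W .
\label{eq:Y}
\end{equation}
Given $t$, we choose $\eps$ and $\kappa_0$ so that $K_1\sqrt\eps$ and $\kappa_0$ are at most $\gamma t/3$. Since $\langle C,W\rangle=\langle C,W-I\rangle$, this gives $|\langle C,Y\rangle|\le\gamma$ on $\cC$. At a point $y$, the convex step finds a real symmetric $\Sigma$ with
\begin{equation}
\begin{gathered}
0\preceq\Sigma\preceq2I,\qquad\Sigma\,T(y)=0,\qquad\Sigma[n,n]=1,\\
\langle V_l^y,\Sigma\rangle=\langle V_l,Y\rangle,\qquad|\langle E_j^y,\Sigma\rangle-\langle E_j,Y\rangle|\le2\lambda
\end{gathered}
\tag{S}\label{eq:S}
\end{equation}
for all $n$, $l$ and $j$.

\begin{lemma}\label{lem:feas}
If $y$ is $\gamma$-regular, then~\eqref{eq:S} is feasible, and the ellipsoid method solves it in a number of operations polynomial in $N$.
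\end{lemma}

\begin{IEEEproof}
Let $P=T(y)T(y)^+$ and $\Pi=I-P$. We seek $\Sigma=\Pi(I+Z)\Pi$, with $Z$ real symmetric and $\|Z\|_2\le1/2$, that satisfies~\eqref{eq:S} with $\lambda$ in place of $2\lambda$. The first two constraints are automatic. Let $\rho$ be the seminorm on the span of $\cV+\cD$ whose unit ball is $\cV+\cD$. The other constraints say that
\[
\Psi=\langle C^y+\Lambda,\Sigma\rangle-\langle C,Y\rangle-\tr\Lambda-\rho(C)\le0
\]
for all $C$ in that span and all real diagonal $\Lambda$. The function $\Psi$ is affine in $Z$, which ranges over a compact convex set, and concave in $(C,\Lambda)$. By the minimax theorem it suffices to show that $\min_Z\Psi\le0$ for each $(C,\Lambda)$.

By homogeneity assume $\max(\rho(C),\|C\|_*,\|\Lambda\|_*)=1$, so that $C\in\cC$. Put $H=C^y+\Lambda$. Then $\tr H=\tr\Lambda$ and $\|\Pi H\Pi\|_*\ge\|H\|_*-2\|HP\|_*$, so
\begin{align*}
\min_Z\Psi&=-\tr(HP)-\tfrac12\|\Pi H\Pi\|_*-\langle C,Y\rangle-\rho(C)\\
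&\le2\|HP\|_*+\gamma-\tfrac12\|H\|_*-\rho(C).
\end{align*}
By (A3), $\|HT(y)\|_*\le2\gamma$, and then $\|HP\|_*\le4\gamma$ by (A1). As $\Lambda$ is the diagonal part of $H$, we have $\|\Lambda\|_*\le\|H\|_*$ and $\|C^y\|_*\le2\|H\|_*$. Whichever of the three quantities equals one, (A2) now gives $\frac12\|H\|_*+\rho(C)\ge\frac1{36}-\frac\gamma4>9\gamma$. Thus $\min_Z\Psi<0$.

The solution found stays feasible for~\eqref{eq:S} under any change of Frobenius norm at most $1/2$ that respects the equalities. So the feasible set contains a ball of radius $1/2$ in the affine space they define. It lies in a ball of radius $2\sqrt N$, and the bound for the ellipsoid method follows.
\end{IEEEproof}

Start at $y_0=c_0$. For $k=0,\dots,N-1$, let $\Sigma_k$ be the computed solution of~\eqref{eq:S} at $y_k$, or $\Sigma_k=0$ if none is found within the operation bound. Set
\begin{equation}
y_{k+1}=y_k+i\sqrt{t/N}\,D_{y_k}\theta_k,\qquad\theta_k\sim\mathcal N(0,\Sigma_k).
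\label{eq:walk}
\end{equation}
Define the residual $F(v)=(v^HV_lv-\beta_l)_{l\le m}$.

\begin{lemma}\label{lem:walk}
If $t$ is a small enough absolute constant, the following hold with probability at least $0.7$. Every $y_k$ is $\gamma$-regular, and $\hat y=y_N/\sqrt{1+t}$ satisfies $\|J(\hat y)\|_2\le3$, $\|F(\hat y)\|_2\le1$, $\|\hat y-\sgn\hat y\|_2\le1$, and $|\hat y^HE_j\hat y-\langle E_j,W\rangle|\lesssim\lambda$ for all $j$.
\end{lemma}

\begin{IEEEproof}
\emph{Gaussian completion.} We use an argument attributed to Maurey; see~\cite{eldan}. In $\R^{2N}$, the vector $h_k=iD_{y_k}\theta_k$ has conditional covariance $Q_k\preceq2I$. Put $h_k'=(2I-Q_k)^{1/2}\xi_k$, with independent standard Gaussians $\xi_k$ that are independent of the walk. Given the past, $h_k+h_k'$ has law $\mathcal N(0,2I)$. So $s=\sqrt{t/N}\sum_k(h_k+h_k')$ has the law of $2\sqrt t\,g$. Writing $s_k=y_k-c_0$, and $\E'$ for the mean given the whole walk, we get
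\begin{equation}
\begin{aligned}
\E's&=s_N,\\
\E'ss^H&=s_Ns_N^H+4tI-\tfrac tN\textstyle\sum_kD_{y_k}\Sigma_kD_{y_k}^H .
\end{aligned}
\label{eq:maurey}
\end{equation}

\emph{Regularity.} Define the seminorm
\begin{align*}
p(v)={}&\|J(v)\|_2+\|\diag(v)J(c_0)\|_2\\
&+\sup_{C\in\cC}\sum_n|C|[n,n]\,|v[n]| .
\end{align*}
Then $\E p(g)\lesssim1$. For the first term this is Lemma~\ref{lem:gram}. For the second, apply that lemma to $M_l=\frac12\diag(V_lc_0)$, which is admissible by~\eqref{eq:load} and $\|J(c_0)\|_2\le2$. In the third, each sum has mean at most one, and (F2) and (F3) bound the deviations.

The $s_k$ form a martingale, and~\eqref{eq:maurey} gives $\E p(s_N)\le\E p(s)\lesssim\sqrt t$. By Doob's inequality we can fix $t$ so that $\max_kp(s_k)\le(\gamma/14)^2$ with probability at least $0.9$.

On this event let $y=y_k$, $p=p(s_k)$ and $\Delta=D_y-D_{c_0}$. By~\eqref{eq:move}, $|y[n]|\ge1$. Since projection onto the unit disc is a contraction, $|\Delta[n,n]|\le\min(2,|s_k[n]|)$. It follows that $\|T(y)-T(c_0)\|_2\le p$ and, for $C\in\cC$,
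\[
\|C^y-C^{c_0}\|_*\le2\|C\Delta\|_*\le2\langle|C|,|\Delta|^2\rangle^{1/2}\le3\sqrt p .
\]
As $\|C^y\|_*\le1$ and $\|T(c_0)\|_2\le2$, the product $C^yT(y)$ differs from $C^{c_0}T(c_0)$ by at most $p+6\sqrt p\le\gamma/2$ in nuclear norm. So every $y_k$ is $\gamma$-regular, and every $\Sigma_k$ solves~\eqref{eq:S} by Lemma~\ref{lem:feas}. Also $\|J(y_N)\|_2\le2+p(s_N)\le3$.

\emph{Equations.} Define the martingale sums
\begin{align*}
e_1[n]&=\tfrac tN\textstyle\sum_k\big(\theta_k[n]^2-\Sigma_k[n,n]\big),\\
e_2[l]&=\tfrac tN\textstyle\sum_k\big(\theta_k^TV_l^{y_k}\theta_k-\langle V_l^{y_k},\Sigma_k\rangle\big).
\end{align*}
The summands have conditional variances at most $2$ and $8$, so $\E(\|e_1\|_2^2+\|e_2\|_2^2)\le10t^2\le0.1$. Both norms are thus at most one with probability at least $0.9$. When every step solves~\eqref{eq:S}, the linear terms in~\eqref{eq:move} vanish, and~\eqref{eq:Y} gives
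\[
|\hat y[n]|^2=1+\frac{e_1[n]}{1+t},\qquad F(\hat y)=\frac{e_2}{1+t}.
\]
This proves the bounds on $\hat y-\sgn\hat y$ and $F(\hat y)$.

\emph{Sidelobes.} Since $\tr E_j=0$,~\eqref{eq:maurey} gives
\begin{multline*}
y_N^HE_jy_N-c_0^HE_jc_0-\tfrac tN\textstyle\sum_k\langle E_j^{y_k},\Sigma_k\rangle\\
=\E'\big[2\re(c_0^HE_js)+s^HE_js\big].
\end{multline*}
Here $\|E_jc_0\|_2\le\sqrt r$, $\|E_j\|_F\le\sqrt r$ and $\|E_j\|_2\le1$. By Gaussian tails and the Hanson--Wright inequality~\cite[Thm.~6.2.1]{vershynin}, the largest modulus of the right side over $j$ has mean $\lesssim\sqrt{r\log N}+\log N\lesssim\lambda$. It is therefore $\lesssim\lambda$ with probability at least $0.9$. When every step solves~\eqref{eq:S}, the left side is within $2t\lambda$ of $(1+t)(\hat y^HE_j\hat y-\langle E_j,W\rangle)$. A union bound over the three events ends the proof.
\end{IEEEproof}

\subsection{Polish}

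The polish adjusts only the phases of $c_1=\sgn\hat y$, so the modulus constraints hold exactly from here on.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:round}]
The events of Lemmas~\ref{lem:anchor} and~\ref{lem:walk} both occur with probability at least $0.6$. On them, $\|J(c_1-\hat y)\|_2\le\sqrt\delta$. Since $F(c_1)-F(\hat y)=\re\big(J(c_1+\hat y)^H(c_1-\hat y)\big)$, we get
\[
\|F(c_1)\|_2\le8,\qquad\sigma_{\min}(T(c_1))\ge\frac{0.7-\gamma}{\sqrt{1+t}}-\sqrt\delta\ge\frac12 .
\]
Let $\Phi(\phi)=F(c_1\odot e^{i\phi})$ for $\phi\in\R^N$. Its derivative is $\Phi'(\phi)=2T(c_1\odot e^{i\phi})^T$, so $\Phi'(0)$ is onto and $\|\Phi'(0)^+\|_2\le1$. The two parts of~\eqref{eq:load} give $\|T(v)-T(v')\|_2\le2\sqrt\delta\|v-v'\|_2$ on $\T^N$. Hence $\|\Phi'(\phi)-\Phi'(0)\|_2\le64\sqrt\delta\le1/2$ when $\|\phi\|_2\le16$.

Consider the map $\phi\mapsto\phi-\Phi'(0)^+\Phi(\phi)$ on the ball of radius $16$ in the range of $T(c_1)$. It is $\frac12$-Lipschitz and moves the origin by at most $8$, so it is a contraction of that ball. Its fixed point $\phi_\star$ satisfies $\Phi(\phi_\star)=0$, and $q+4$ iterations from zero come within $2^{-q}$ of it.

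Thus $c=c_1\odot e^{i\phi_\star}$ solves~\eqref{eq:sys}. Since $\|c-\hat y\|_2\le17$, we have $|c^HE_jc-\hat y^HE_j\hat y|\le17(2\sqrt r+1)$. As $\eps$ is an absolute constant, Lemma~\ref{lem:walk} now gives~\eqref{eq:tests}. The work consists of $N$ programs~\eqref{eq:S}, $N$ Gaussian steps and $q+4$ iterations of the polish.
\end{IEEEproof}

\begin{algorithm}[t]
\caption{Round $W$ to a unimodular solution of~\eqref{eq:sys}}\label{alg}
\begin{algorithmic}[1]
\Require $\{V_l\}$, $\{E_j\}$, $W$, precision $q$
\Statex \textit{Initialization}
\State draw $c_0$ uniformly from $\T^N$; $y\gets c_0$
\State $Y\gets\big((1+t)W-c_0c_0^H\big)/t$
\Statex \textit{Convex steps}
\For{$N$ steps}
\State solve~\eqref{eq:S} at $y$ for $\Sigma$; draw $\theta\sim\mathcal N(0,\Sigma)$
\State $y\gets y+i\sqrt{t/N}\,D_y\theta$
\EndFor
\Statex \textit{Polish}
\State $c_1\gets\sgn y$; $\phi\gets0$
\For{$q+4$ steps}
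\State $\phi\gets\phi-\big(2T(c_1)^T\big)^+F(c_1\odot e^{i\phi})$
\EndFor
\State \Return $c_1\odot e^{i\phi}$
\end{algorithmic}
\end{algorithm}

\section{Other Pulse Models}

Theorem~\ref{thm:round} does not use periodicity, so it applies beyond~\eqref{eq:af}. Below, $\kappa$ and $K$ again denote suitable absolute constants, and $\Omega$ is nonempty.

\emph{Aperiodic codes:} For $c\in\T^S$, extended by zeros, a lag $d$ and a frequency $\nu\in\R/\Z$, define $\chi$ and the matrix $G_{d,\nu}$ by
\[
\chi(d,\nu)=\frac1S\sum_nc[n]\,\overline{c[n-d]}\,e^{-2\pi in\nu}=\frac1S\,c^HG_{d,\nu}c .
\]
Call a finite set $\Omega$ of points $(d,\nu)$ with $1\le d\le S/2$ \emph{resolved} if, for each $d$, its frequencies are either at least $3/S$ apart, or are at most $S/(2d)$ points of the grid $S^{-1}\Z$. The second case covers the positive lags of every grid rectangle around the origin with at most $S/2$ cells.

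\begin{corollary}\label{cor:ap}
Let $\Omega$ be resolved, with $|\Omega|\le\kappa S/\log S$, and let $a:\Omega\to[0,1/S]$. Some $c\in\T^S$ has $|\chi|^2=a$ on $\Omega$, and $|\chi(d,\nu)|^2\le K\log S/S$ for all $d\ne0$ and all real $\nu$.
\end{corollary}

\begin{IEEEproof}
The Gram matrix of the $G_z$, $z\in\Omega$, with a common lag $d$ is at least $(S/6)I$. In the first case its off-diagonal part has norm at most $S/3$, the inverse separation, by the Montgomery--Vaughan inequality~\cite{mv}, and its diagonal is $S-d$. In the second case it is $SI$ minus $d$ rank-one matrices of norm at most $S/(2d)$ each. Matrices supported on different diagonals are orthogonal, so the same bound holds for all the $G_z$ and $G_z^H$ together. Hence the Hermitian part $\cV$ of their span has load at most $\delta=12|\Omega|/S$.

Let $Z_z\in\cV$ satisfy $\tr(G_zZ_z)=S\sqrt{a[z]}$ and $\tr(G_{z'}Z_z)=0$ for the other $z'\in\Omega$. The Gram bound gives $\|\sum_zv[z]Z_z\|_F^2\le12\|v\|_2^2$ for real $v$. Expanding in the basis $\{V_l\}$ yields $\sum_zZ_z^2\preceq12\delta I$ and $\sum_z\langle E,Z_z\rangle^2\le12\|E\|_F^2$ for all $E\in\Hb^S$.

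Take as $E_j$ the matrices $(G+G^H)/2$ and $(G-G^H)/2i$ for $G=G_{d,\nu}$, $1\le d<S$, $\nu\in(8S)^{-1}\Z$. There are at most $16S^2\le S^3$ of them, as small $\kappa$ forces $S\ge16$. By (F1) and Hoeffding's inequality, some $W=I+\sum_z\pm Z_z$ has $\|W-I\|_2\le\kappa_0$ and $\max_j|\langle E_j,W\rangle|\lesssim\sqrt{S\log S}$. Theorem~\ref{thm:round} gives the prescribed values and the sidelobe bound on the grid. Bernstein's inequality for trigonometric polynomials extends the bound to all $\nu$, and $|\chi|$ is even.
\end{IEEEproof}

\emph{Band-limited pulses:} Let $x$ have unitary DFT $c/\sqrt S$ on $S\le N/2$ consecutive bins and zero elsewhere. This is the band model of~\cite{wavex} with a flat spectrum. Substituting in~\eqref{eq:af} gives $A[\tau,f]=|\chi(f,-\tau/N)|^2$ for $|f|\le N/2$. Corollary~\ref{cor:ap} thus applies with delay and Doppler exchanged, and the design uses the spectral phases only.

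\emph{Sets of waveforms:} The cross-AF of two pulses $x_l,x_{l'}$ is $|x_l^HB_zx_{l'}|^2$.

\begin{corollary}
Let $\Omega=-\Omega\subset\Z_N^2$ and $L\ge2$, with $L|\Omega|\le\kappa N/\log N$. There are $L$ constant-modulus pulses whose AFs and cross-AFs, apart from the $L$ main peaks, vanish on $\Omega$ and are at most $K\log N/N$ everywhere.
\end{corollary}

\begin{IEEEproof}
Stack the codes in $\T^{LN}$. Consider the block matrices with a single nonzero block $B_z$, in position $(l,l')$. Omit those with $l=l'$ and zero delay, whose values are fixed by the modulus. These matrices have zero diagonal and are orthogonal, with squared Frobenius norm $N$. Among those with $z\in\Omega$, at most $L|\Omega|$ meet any given row or column, so the load is at most $L|\Omega|/N$. Apply Theorem~\ref{thm:round} with $W=I$ and $r=2N$, forming the $E_j$ from the matrices for all $z$ as before, and use $\log(LN)\le2\log N$.
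\end{IEEEproof}

For the rectangle $|\tau|<n_1$, $|f|<n_2$ with $n_1,n_2\le N/2$, such a set makes $Ln_1n_2$ shifted pulses orthonormal in $\C^N$. So $L|\Omega|<4N$ is necessary (cf.~\cite{price,ye}), and for rectangles the corollary is optimal up to a factor of order $\log N$.

\section{Conclusion}

This letter proved that a constant-modulus pulse can match any even profile of small total energy on any symmetric set of up to $\kappa N/\log N$ cells of nonzero delay, while its other sidelobes stay at $O(\log N/N)$. In this range the semidefinite relaxation rounds exactly, and a random code suffices as the anchor. The energy condition is sharp up to a constant. It remains open whether the logarithm in the number of cells can be removed. The results concern continuous phases, and the constants were not optimized, so they give no useful guarantee at short lengths.

\end{document}
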